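# The Highest Order of Multi-Point Methods That Keep Newton's Basins of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far Newton's method can be accelerated without losing starting points. The methods considered are deterministic, have no memory, and use $n$ evaluations of a function or of its derivatives per step. A method *keeps Newton's basins* if, for real polynomials of every degree, it converges to each simple zero from the whole of Newton's immediate basin of that zero. For one real equation, the highest order of such a method is the Fibonacci number $F_{n+1}$, whereas the Kung–Traub bound is $2^{n-1}$. For real systems of two or more equations, with a Jacobian counted as one evaluation, it is $2^{\lfloor n/2\rfloor}$. A weaker demand is convergence on the whole line for every polynomial with positive derivative on which Newton's method converges from every real point. Among continuous, translation invariant methods with Hermite data and uniform order, and for $n\ge3$, this demand is compatible with every order below $2^{n-1}$ but not with the optimal order.

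**Keywords:** Newton's method; multi-point iteration; basin of attraction; optimal order; efficiency index; Fibonacci numbers

**MSC:** 65H05; 65H10; 37E05

## 1. Introduction

Iterative methods for a nonlinear equation $f(x)=0$ are judged by their speed near a root and by the set of points from which they reach it. On both counts the usual standard is Newton's method,

$$N_f(x)=x-\frac{f(x)}{f'(x)}.\tag{1}$$

Weight functions are a common means of raising its order. With $y=N_f(x)$, Sivakumar and Jayaraman [1] choose $G$ and $\theta$ so that

$$\psi(x)=y-G(\eta)\frac{f(y)}{f'(y)},\qquad \eta=\frac{f'(y)}{f'(x)},\tag{2}$$

has order five and

$$\psi(x)=x-\theta(\tau)\frac{f(x)}{f'(x)},\qquad \tau=\frac{f(y)}{f(x)},\tag{3}$$

has order four. One further evaluation, at the point (2), gives them order eight. They report that two optimal methods diverge in tests where Newton's method and the non-optimal methods converge. The non-optimal methods in their comparison include orders $3,5,8$ with $3,4,5$ evaluations. These are Fibonacci numbers, and we show that they are the exact limits for a method that loses none of Newton's immediate basins.

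The question of speed alone is settled. Kung and Traub [2] attained order $2^{n-1}$ with $n$ evaluations, Woźniakowski [3] proved this maximal for Hermite data, and Colbrook [4] recently proved it maximal in general. With memory, the efficiency index can approach $2$ [5,6]. Basins of different methods have mostly been compared numerically [7,8]. The impossibility theorems of Wasilkowski [9] and McMullen [10] concern classes on which Newton's method also fails.

The closest earlier result is due to Kahan [11,12]. Under mild conditions, the secant method converges on an interval whenever Newton's method converges from all of its points. We know of no earlier bound on the order of methods with such a property.

The objective of this paper is to find that bound. Write $F_1=F_2=1$ and $F_{j+1}=F_j+F_{j-1}$. We prove the following for methods with $n\ge2$ evaluations that are to work for polynomials of all degrees.

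- For one real equation, the highest order that keeps Newton's immediate basins is $F_{n+1}$ (Theorems 1 and 2). The upper bound allows arbitrary rules and derivatives of any order.
- For real systems in dimension $d\ge2$, it is $2^{\lfloor n/2\rfloor}$ (Theorem 3).
- For $n\ge3$, every optimal method that is regular (Definition 4) fails on some polynomial with positive derivative for which Newton's method converges from every real point. Every lower order is attained by a regular method without this defect (Theorems 4 and 5).

Section 2 gives the preliminaries and Section 3 constructs the methods that attain the bounds. Section 4 contains the analysis. Examples and applications follow in Sections 5 and 6, and conclusions in Section 7.

## 2. Preliminaries

All polynomials are real. For maps of $\mathbb R^d$ we put $N_f(x)=x-f'(x)^{-1}f(x)$, and a zero $\alpha$ is called simple if $f'(\alpha)$ is invertible.

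**Definition 1.** *A method $\psi$ with $n$ evaluations starts from $x$ and requests at most $n$ values $f^{(m_i)}(z_i)$. The point $z_i$ and the integer $m_i\ge0$ depend only on $x$ and the earlier answers. The result $\psi_f(x)$ depends only on $x$ and the answers. The rules are otherwise arbitrary, and may be undefined for some answers. For systems, a whole vector, matrix or tensor $f^{(m)}(z)$ counts as one evaluation.*

Thus two functions that give the same answers give the same result.

**Definition 2.** *The method has order (at least) $p$ if $\psi_f(x)-\alpha=O(|x-\alpha|^p)$ at each simple zero $\alpha$ of each polynomial $f$. The efficiency index is $EI=p^{1/n}$. A scalar method of order $2^{n-1}$ is called optimal.*

**Definition 3.** *The immediate basin $B_f(\alpha)$ of a simple zero is the connected component containing $\alpha$ of the open set of points whose Newton orbit is defined and tends to $\alpha$.*

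*A method **keeps Newton's basins** if, for every polynomial $f$ and every simple zero $\alpha$, its orbit from each point of $B_f(\alpha)$ is defined and tends to $\alpha$.*

*A scalar method is **globally reliable** if it converges to the zero from every real point for every polynomial with $f'>0$ on $\mathbb R$ for which Newton's method does so.*

By connectedness, $N_f$ maps $B_f(\alpha)$ into itself. The next definition is needed only in Section 4.3.

**Definition 4.** *A scalar method is **regular of order $p$** if it has the following properties.*

1. *It uses Hermite data: it begins with $f(x)$, and requests $f^{(m)}(z)$ only after $f(z),\dots,f^{(m-1)}(z)$.*
2. *It commutes with translations of the variable.*
3. *For each polynomial with $f'>0$ on $\mathbb R$, the map $\psi_f$ is continuous where it is defined.*
4. *The order is uniform. That is, let polynomials $g_k$ of bounded degree converge to a polynomial with a simple zero at $0$, let $\alpha_k\to0$ be zeros of $g_k$, and let $x_k\to0$. Then $\psi_{g_k}(x_k)-\alpha_k=O(|x_k-\alpha_k|^p)$.*

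Two standard lemmas will be used. The first lets us work with $C^1$ functions in place of polynomials.

**Lemma 1.** *Let $f$ be a $C^1$ map from an open set $\Omega\subset\mathbb R^d$ to $\mathbb R^d$. Prescribe finitely many values and derivatives at points of $\Omega$, and suppose that $f$ satisfies the conditions of orders $0$ and $1$. Then polynomials $P$ satisfying all the conditions approximate $f$ arbitrarily well in $C^1$ on any compact subset of $\Omega$.*

*If a compact set $K$ is attracted by $N_f$ to a simple zero $r$, we may also require that $r$ be a simple zero of $P$ and that $N_P$ attract $K$ to $r$. This can be done for finitely many pairs $(K,r)$ at once.*

**Proof.** Add $P(r)=0$ to the conditions. By Hermite interpolation, small defects in the conditions can be removed by a small polynomial correction. The Weierstrass theorem in $C^1$ therefore gives approximations satisfying the conditions of order at most one.

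A condition of order $m\ge2$ at $z$ is met by adding $\chi((t-z)/h)H(t-z)$, where $H$ is a homogeneous polynomial of degree $m$ and $\chi$ is a smooth cutoff equal to $1$ near $0$. For small $h$ this affects no other condition and has $C^1$ norm $O(h^{m-1})$. Approximate the resulting smooth map by polynomials, together with enough derivatives, and correct once more.

Finally,

$$N_P(t)-r=P'(t)^{-1}\int_0^1\big(P'(t)-P'(r+s(t-r))\big)(t-r)\,ds .$$

Hence $|N_P(t)-r|\le|t-r|/2$ on a fixed ball about $r$, for $P=f$ and for all close approximations. Some iterate of $N_f$ maps $K$ into the interior of that ball, and this persists under small $C^1$ perturbations. □

The second lemma goes back to Coppel [13] and is also central in [11].

**Lemma 2.** *Let $\psi$ be a continuous map of an open interval into itself. Suppose that all orbits tend to $\alpha$ and that $|\psi(t)-\alpha|\le|t-\alpha|/2$ near $\alpha$. Then $\psi(t)>t$ for $t<\alpha$, and there are no $a<\alpha<b$ with $\psi(a)\ge b$ and $\psi(b)\le a$.*

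**Proof.** The first claim holds near $\alpha$, and $\psi$ has no other fixed point. If $a,b$ existed, some $a'\in[a,\alpha)$ would have $\psi(a')=b$, so that $\psi(\psi(a'))\le a'$. But $\psi(\psi(t))>t$ just to the left of $\alpha$. Hence $\psi\circ\psi$ would have a fixed point other than $\alpha$, which is impossible. □

## 3. Construction of Methods

**Method of Fibonacci Order ($NS_n$):** Let $S(u,v)=v-f(v)/f[u,v]$ be the secant point, so that $S(u,u)=N_f(u)$. Define

$$t_1=t_2=x,\qquad t_{j+1}=S(t_{j-1},t_j)\quad(2\le j\le n),\qquad NS_n(x)=t_{n+1}.\tag{4}$$

The evaluations are $f(x),f'(x),f(t_3),\dots,f(t_n)$, and the method stays at a zero if it meets one. The recursion is classical [5]. The case $n=3$ is (3) with $\theta(\tau)=1/(1-\tau)$.

### 3.1. Further Development

**Nearly Optimal Method ($R_{n,\delta}$):** Fix $n\ge3$ and $0<\delta<1$. If $f(x)=0$, return $x$. Otherwise make a Newton step that is slightly too long:

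$$u=\frac{f(x)}{f'(x)},\qquad y=x-(1+|u|^{1-\delta})u,\qquad\tau=\frac{f(y)}{f(x)}.$$

Put $z_1=z_2=x$ and $z_3=y$. For $3\le j\le n$, let $z_{j+1}$ be the value at $0$ of the polynomial of degree less than $j$ that interpolates $f^{-1}$ at $f(z_1),\dots,f(z_j)$. This is inverse interpolation as in [2]. At a repeated node the next derivative is used. With $\kappa(\tau)=\max\{0,\min\{1,2-2|\tau|\}\}$, put

$$x'=x-\frac{u}{1+|\tau|},\qquad x''=x'+\kappa(\tau)(y-x').\tag{5}$$

The result $R_{n,\delta}(x)$ is the point of the segment between $x'$ and $x''$ that is nearest to $z_{n+1}$. The method uses $n$ evaluations.

## 4. Convergence Analysis

### 4.1. One Real Equation

The first theorem extends Kahan's theorem to a mixture of Newton and secant steps.

**Theorem 1.** *For $n\ge2$, the method $NS_n$ has order $F_{n+1}$ and keeps Newton's basins. All its evaluation points stay in the immediate basin in which it starts.*

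**Proof.** The order follows from $S(u,v)-\alpha=O(|u-\alpha||v-\alpha|)$.

Take $\alpha=0$ and write $N=N_f$. The derivative does not vanish on the interval $B=B_f(0)$, so we may assume $f'>0$ there. Then $S$ is continuous on $B\times B$ and has two properties.

(a) If $uv=0$ then $S(u,v)=0$. If $uv<0$ then $S(u,v)$ lies strictly between $u$ and $v$.

(b) If $u,v>0$ then $S(u,v)<\min(u,v)$, and if $u,v<0$ then $S(u,v)>\max(u,v)$. In both cases $S(u,v)=N(\xi)$ for some $\xi$ between $u$ and $v$.

The last assertion is Rolle's theorem applied to $f(t)/(t-S(u,v))$.

Choose $a_0<0<b_0$ in $B$ with $x\in[a_0,b_0]$, and put

$$b=\max\Big\{b_0,\max_{[a_0,0]}N\Big\},\qquad a=\min\Big\{a_0,\min_{[0,b]}N\Big\}.$$

We claim that $N$ maps $J=[a,b]\subset B$ into itself. Since Newton steps point towards $0$, we need only exclude $N(t)>b$ for some $t\in[a,a_0)$. In that case $a=N(s)$ with $s\in(0,b]$, so $N(t)\ge s$ and $N(s)\le t$. This contradicts Lemma 2. By (a) and (b), $S(J\times J)\subset J$.

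List all the points produced by successive steps of (4). They lie in $J$, and each has the form $S(u,v)$ with $u,v$ among the two preceding points. Let $a^*$ and $b^*$ be the lower and upper limits of this sequence. Passing to subsequences gives $b^*=S(u,v)$ with $u,v\in[a^*,b^*]$.

Suppose $b^*>0$. Then (a) and (b) force $u,v<0$, so $b^*=N(\xi)$ with $\xi\in[a^*,0)$. In particular $a^*<0$, and by symmetry $a^*=N(\zeta)$ with $\zeta\in(0,b^*]$. Now $N(\xi)\ge\zeta$ and $N(\zeta)\le\xi$, contrary to Lemma 2. Hence $b^*\le0$, and likewise $a^*\ge0$. □

For the upper bound, let $0<x\le1/8$ and let $g$ be a polynomial with

$$g(0)=0,\qquad g'(0)=1,\qquad 1\le g''\le2\ \text{ on }[-x,x].\tag{6}$$

On $[-x,x]$ we have $3/4\le g'\le5/4$, and so $|N_g(t)|\le\frac23|t|$. For $0<t\le x$,

$$1+\frac t2\le\frac{g(t)}t\le1+t,\qquad g'(t)\le1+2t,\qquad N_g(t)=\frac{\int_0^tsg''(s)\,ds}{g'(t)}\ge\frac{t^2}3.\tag{7}$$

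Fix finitely many evaluations of $g$. We call the move from $x$ to a point $v$ **unsafe** if some polynomial $P$ gives the same answers and has simple zeros $0$ and $r\ne0$ with

$$x\in B_P(r),\qquad v\in B_P(0).$$

A method that keeps Newton's basins makes no unsafe move. Otherwise its orbit for $P$, which passes through both $x$ and $v$, would tend to both $r$ and $0$.

We will build functions of the form $f(t)=(t-r)q(t)$. If $q>0$ and $q'\ge0$, then for $t>r$

$$N_f(t)=r+\frac{(t-r)^2q'(t)}{q(t)+(t-r)q'(t)}\in[r,t).\tag{8}$$

Conversely, $f(t)/(t-r)$ has positive derivative at each $t>r$ where $f'(t)>0$ and $N_f(t)>r$.

**Lemma 3.** *Assume (6). Let $0<b\le a\le x$ and $|v|\le ab/128$. Suppose that neither $g$ nor $g'$ is evaluated in $(ab/128,b)\cup(b,a)$. If $a>b$, suppose also that $g(b)$ and $g'(b)$ are not both evaluated. Then the move from $x$ to $v$ is unsafe.*

**Proof.** Put $r=ab/32$ and $Q(t)=g(t)/(t-r)$. We construct a $C^1$ function $q$ on $[3r/4,\infty)$ that is positive and nondecreasing on $[3r/4,x]$.

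If $a\le8b$, then $r\le b^2/4$, and (7) gives $Q'>0$ on $[b,x]$. Take $q=Q$ on $[b,\infty)$ and extend it to the left, keeping it positive and nondecreasing.

If $a>8b$, take $q=Q$ on $[a,\infty)$. Again $Q'>0$ on $[a,x]$. On $[3r/4,b]$ let $q$ be the constant $s$, where $s=Q(b)$ if $g(b)$ is evaluated and $s=g'(b)$ otherwise. By (7),

$$s\le\max\Big\{\frac{1+a/8}{1-a/32},\ 1+\frac a4\Big\}<1+\frac a2<Q(a).$$

So the two pieces have a nondecreasing $C^1$ join on $[b,a]$.

In both cases let $f=(t-r)q(t)$ on $[3r/4,\infty)$ and $f=g$ on $(-\infty,r/2]$, with any $C^1$ join between them. Then $f$ reproduces all the evaluations of $g$ and $g'$. By (8), $N_f$ attracts $[r,x]$ to $r$. Since $|v|\le r/4$, it attracts $[-|v|,|v|]$ to $0$. Lemma 1 now gives $P$. □

**Theorem 2.** *Assume (6) and let $n\ge2$. After any $n$ evaluations of $g$ and its derivatives, the move from $x$ to $v$ is unsafe whenever*

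$$|v|<128\Big(\frac{x}{128}\Big)^{F_{n+1}}.\tag{9}$$

*Consequently, the highest order of a scalar method with $n$ evaluations that keeps Newton's basins is exactly $F_{n+1}$.*

**Proof.** Note that (9) gives $|v|<x$.

Suppose first that $g(x)$ and $g'(x)$ are not both evaluated. If $g(x)$ is not evaluated, put $L(t)=g'(x)(t-x)$. Otherwise put $L(t)=g(x)+M(t-x)$. For large $M$, the zero $r$ of $L$ is as close to $x$ as we please. Let $f=L$ near $[r,x]$, and let $f=g$ outside a small interval that avoids $[-|v|,|v|]$ and all other evaluation points. Join the pieces in a $C^1$ manner. Lemma 1 shows that the move is unsafe.

Suppose now that both are evaluated. List the points of $(|v|,x]$ at which $g$ or $g'$ is evaluated, writing a point twice if both are evaluated there:

$$x=t_1=t_2\ge t_3\ge\dots\ge t_m,\qquad m\le n.$$

Put $t_{m+1}=|v|$. If $t_{j+1}<t_{j-1}t_j/128$ for some $2\le j\le m$, then Lemma 3 applies with $a=t_{j-1}$ and $b=t_j$. If there is no such $j$, then

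$$\frac{t_{j+1}}{128}\ge\frac{t_{j-1}}{128}\cdot\frac{t_j}{128}\qquad(2\le j\le m).$$

Induction gives $|v|/128\ge(x/128)^{F_{m+1}}\ge(x/128)^{F_{n+1}}$, contrary to (9).

Applying this to $g(t)=t+t^2$ with $x\to0$ bounds the order by $F_{n+1}$. Theorem 1 attains the bound. □

Every simple zero $\alpha$ of a polynomial with $f''(\alpha)\ne0$ can be brought to the form (6) by an affine change of variable and a scaling of $f$. So the order $F_{n+1}$ cannot be exceeded even at a single such zero.

### 4.2. Systems

In higher dimensions no acceleration is possible. The reason is that two points can be joined by an arbitrarily long arc, along which a map can be changed slowly.

**Theorem 3.** *Let $d\ge2$ and $n\ge2$, and let $g:\mathbb R^d\to\mathbb R^d$ be a polynomial map with $g(0)=0$. Let $U$ be a ball about $0$ on which $\det g'\ne0$ and $|N_g(t)|\le|t|/2$. If a method with $n$ evaluations keeps Newton's basins, then*

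$$|\psi_g(x)|\ge\big|N_g^{\lfloor n/2\rfloor}(x)\big|\qquad(x\in U),$$

*where the exponent denotes iteration. The highest order of such a method is exactly $2^{\lfloor n/2\rfloor}$.*

**Proof.** Put $v=\psi_g(x)$ and $x_j=N_g^j(x)$, and suppose $|v|<|x_{\lfloor n/2\rfloor}|$. Then $x_0,\dots,x_{\lfloor n/2\rfloor}$ are distinct. Hence there is a least $k\le\lfloor n/2\rfloor$ such that $g(x_k)$ and $g'(x_k)$ are not both evaluated.

Choose an open ball $E$ about $0$, of radius strictly between $|v|$ and $|x_k|$, with no evaluation point on its boundary. Choose small open balls about $x_0,\dots,x_k$ and about the remaining evaluation points outside $E$, so that all the balls have disjoint closures. Let $D_j$ be the ball about $x_j$.

On each $D_j$ let $f$ be an affine map $L_j$, and on $E$ and the other balls let $f=g$. For $j<k$ take $L_j(t)=g(x_j)+g'(x_j)(t-x_j)$, whose zero is $x_{j+1}$. Take $L_k(t)=g'(x_k)(t-x_k)$ if $g(x_k)$ is not evaluated, and $L_k(t)=g(x_k)+Mg'(x_k)(t-x_k)$ otherwise. For large $M$ the zero $r$ of $L_k$ lies in $D_k$.

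Then $f$ reproduces the evaluations of order at most one, and $N_f$ attracts every $D_j$ to $r$. It remains to connect these balls within the basin of $r$.

Since $d\ge2$, there are pairwise disjoint arcs joining $D_j$ to $D_{j+1}$ for $0\le j<k$, each avoiding the closures of all the other balls. Choose disjoint bounded open neighbourhoods $W_j$ of these arcs with the same property.

We extend $f$ for $j=k-1,\dots,0$ in turn. Suppose that the immediate basin $V$ of $r$, for the map defined so far, contains $D_{j+1},\dots,D_k$. The zeros of $L_j$ and $L_{j+1}$ lie in the connected open set $V$, and their determinants have the same sign. So there is a smooth path $\Lambda_\sigma$, $0\le\sigma\le1$, of invertible affine maps with zeros in $V$, equal to $L_j$ for $\sigma\le2/5$ and to $L_{j+1}$ for $\sigma\ge3/5$.

Take a smooth simple arc in $W_j$, of large length $T$, from $D_j$ to $D_{j+1}$. We can arrange that it meets $\overline{D_j}$ only in its first third and $\overline{D_{j+1}}$ only in its last third. On a thin tube about the arc, let $s(t)$ be the arclength coordinate and define

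$$f(t)=\Lambda_{s(t)/T}(t).$$

This agrees with the earlier definition where both apply. On the arc $|\nabla s|=1$, so $f'(t)$ differs from the linear part of $\Lambda_{s(t)/T}$ by $O(1/T)$. Thus $N_f(t)$ lies within $O(1/T)$ of the zero of $\Lambda_{s(t)/T}$. These zeros form a compact subset of $V$ that does not depend on $T$. For large $T$ the arc is therefore mapped into $V$, and the new immediate basin contains the arc and $D_j$.

At the end, a compact path from $x$ to $r$ is attracted to $r$, and the segment from $0$ to $v$ is attracted to $0$. Lemma 1 gives a polynomial map $P$ with the same answers such that $x\in B_P(r)$ and $v\in B_P(0)$. This contradicts the assumption on $\psi$.

For the map with components $g_i(t)=t_i+t_i^2$ and $x=(\varepsilon,0,\dots,0)$, we have $|N_g^j(x)|\sim\varepsilon^{2^j}$. This bounds the order. The bound is attained by $\lfloor n/2\rfloor$ Newton steps. □

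### 4.3. Global Convergence on the Line

The polynomials used in Theorem 2 have several zeros. We now allow only one real zero, and suppose that Newton's method finds it from everywhere. The next lemma shows that a method fails if it can cross the root without having evaluated anything on the other side.

**Lemma 4.** *Let a scalar method have order greater than one and satisfy condition 3 of Definition 4. Let $g_k$ be polynomials of bounded degree, with $g_k(0)=0$, that converge to a polynomial $g$ with $g'(0)>0$ and $g''(0)>0$. Let $0<x_k\to0$. Suppose that in the step from $x_k$ for $g_k$ all evaluation points are positive and tend to $0$, while the result satisfies $v_k\le0$. Then the method is not globally reliable.*

**Proof.** Put $s=2g'(0)$. Run one step from the point $0$, answering requests at $t\le0$ from the function $t-1$ and requests at $t>0$ from $st+t^2$. Call the result $w$, if it is defined. Choose $\beta>0$ below all positive evaluation points of this run, and below $w$ if $w>0$.

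Fix a large $k$. Then $x_k$ and the evaluation points of the step from $x_k$ lie in an interval $[m,M]\subset(0,\beta)$, with $m<M$, such that $g_k',g_k''>0$ on $[0,M]$ and $g_k(M)/M<s$.

For small $r\in(0,m)$, the function $g_k(t)/(t-r)$ has positive derivative on $[m,M]$ and is less than $s$ there. The function $(st+t^2)/(t-r)$ has positive derivative on $[\beta,\infty)$ and is greater than $s$ there. Both derivative claims follow from the remark after (8). Join the two functions into a positive nondecreasing $C^1$ function $q$ on $[r/2,\infty)$ that is constant on $[r/2,r]$.

Put $f=(t-r)q$ on $[r/2,\infty)$ and $f=t-1$ on $(-\infty,0]$. Since $f(r/2)>-1$ for small $r$, the pieces have a $C^1$ join with $f'>0$. This function reproduces the values and first derivatives in both runs. By (8), $N_f\ge r$ on $[r,\infty)$. Hence, for some small $\rho>0$,

(i) $f'>0$;

(ii) $\max f'<2\min f'$ on $[r-\rho,r+\rho]$;

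(iii) $(t-r+\rho)f'(t)-f(t)>0$ for $t\ge r$.

Choose $A$ so that $r\pm\rho$ and all evaluation points lie in $(-A/2,A/2)$. Lemma 1 gives a polynomial $P_0$ with $P_0(r)=0$ that reproduces both runs and satisfies (i)–(iii) on $[-2A,2A]$.

Let $h_l(t)=(t/A)^{2l+1}$, and let $H_l$ be its Hermite interpolant, of fixed degree, for all the conditions imposed on $P_0$. As $l\to\infty$, the coefficients of $H_l$ tend to zero, and $h_l\to0$ in $C^1[-A/2,A/2]$. For large $l$, the contributions of $h_l$ to (i) and (iii) are nonnegative when $|t|\ge A/2$. They dominate those of $P_0-H_l$ when $|t|\ge2A$. So $P=P_0+h_l-H_l$ satisfies (i)–(iii) on $\mathbb R$, vanishes at $r$, and reproduces both runs.

By (ii), $N_P$ contracts $[r-\rho,r+\rho]$ towards $r$. An orbit to the left of this interval increases until it reaches $[r-\rho,\infty)$. An orbit to the right decreases, stays above $r-\rho$ by (iii), and so enters the interval. Thus Newton's method converges from every real point.

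If the given method did so too, Lemma 2 would give $w=\psi_P(0)>0$, and so $w>x_k$. But then $0<r<x_k$, $\psi_P(0)\ge x_k$ and $\psi_P(x_k)=v_k\le0$, contrary to Lemma 2. □

**Theorem 4.** *No regular method of order $2^{n-1}$ with $n\ge3$ evaluations is globally reliable.*

**Proof.** We show that optimal order forces the situation of Lemma 4. The perturbations are those used for order bounds in [3,6]. Here we also control the side on which the root lies.

We may assume that exactly $n$ distinct evaluations are made. Let $x=\varepsilon\to0^+$ along a sequence, and pass to subsequences when needed. Call a family $g=g_\varepsilon$ of polynomials of degree at most $n$ *admissible* if it has two properties:

- it converges to a polynomial with value $0$ and derivative $\sigma>0$ at $0$;
- it has zeros $\alpha=\alpha_\varepsilon$ with $0<x-\alpha\asymp\varepsilon$.

Let $z_1=x,z_2,\dots,z_n$ be the evaluation points and let $z_{n+1}$ be the result. For $j\le n$ put

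$$\omega_j(t)=\prod_{i\le j}\frac{z_i-t}{1+|z_i|},\qquad\mu_j=\min_{i\le j}|z_i-\alpha|.$$

Then $|\omega_j(\alpha)|\le\mu_j$ for small $\varepsilon$.

*Moving the root.* Suppose $\omega_j(\alpha)\ne0$, $|\Delta|\le\mu_j/(8n)$ and $\Delta=O(|\omega_j(\alpha)|)$. Define

$$\tilde g=g-\frac{g(\alpha+\Delta)}{\omega_j(\alpha+\Delta)}\,\omega_j.\tag{10}$$

Since the data are of Hermite type, $\tilde g$ gives the same first $j$ answers, and so the same $z_1,\dots,z_{j+1}$. It vanishes at $\tilde\alpha=\alpha+\Delta$. The multiplier in (10) is bounded, and the derivative at $\tilde\alpha$ changes by at most $2\sigma|\Delta|\cdot2n/\mu_j\le\sigma/2$. Hence $\tilde g$ is admissible along a subsequence.

*A consequence of optimality.* Every admissible family satisfies

$$\omega_j(\alpha)=O\big(\varepsilon^{2^{j-1}}\big)\qquad(1\le j\le n).\tag{11}$$

Suppose not, and pass to a subsequence on which the ratio tends to infinity. One of the choices $\Delta=0$ and $\Delta=|\omega_j(\alpha)|/(8n)$ gives $|z_{j+1}-\tilde\alpha|\ge|\omega_j(\alpha)|/(16n)$. If $j<n$, it follows that $|\omega_{j+1}(\tilde\alpha)|\ge c|\omega_j(\alpha)|^2$ with $c>0$ fixed. Repeating this up to index $n$ produces an admissible family whose final error is at least a constant times $|\omega_j(\alpha)|^{2^{n-j}}$. This contradicts the uniform order $2^{n-1}$.

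*Keeping the evaluations on one side.* Start with $g(t)=t$. By (11) with $j=2$, we have $|z_2|\le K\varepsilon$ for some $K>0$. Replace $g$ by $\varepsilon+(t-\varepsilon)/(K+2)$. This keeps the first answer and has the zero $\alpha=-(K+1)\varepsilon$. The following statement now holds for $j=2$:

$$z_i>\alpha\ \text{ and }\ z_i\to0\quad(i\le j),\qquad\omega_j(\alpha)\asymp\varepsilon^{2^{j-1}}.\tag{12}$$

Assume (12) for some $2\le j\le n$. Then $|z_{j+1}-\alpha|\le K\omega_j(\alpha)$ for a new constant $K$. This follows from (11) if $j<n$ and from the order if $j=n$. Since $j\ge2$, we also have $\omega_j(\alpha)=o(\mu_j)$. We may therefore apply (10) with

$$\Delta=-(K+1)\omega_j(\alpha)\quad\text{if }j<n,\qquad\Delta=(K+1)\omega_n(\alpha)\quad\text{if }j=n.$$

In the first case (12) holds for $j+1$. In the second, all evaluation points remain above the new zero, and $z_{n+1}$ lies below it.

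The move at index $j$ changes the limit polynomial by a multiple of $t^j$. Because $2<n$, the move at index $2$ adds $(K+1)\sigma t^2$. So the final limit has positive first and second derivatives at $0$. Translate the zeros to $0$ and apply Lemma 4. □

**Theorem 5.** *For $n\ge3$ and $0<\delta<1$, the method $R_{n,\delta}$ is regular of order $(4-\delta)2^{n-3}$ and is globally reliable.*

**Proof.** Conditions 1 and 2 of Definition 4 are clear. Let $f$ be a polynomial with $f'>0$. Its inverse is smooth, so the Hermite interpolants depend continuously on their nodes. This gives continuity away from the zero $\alpha$. Continuity at $\alpha$ holds because the result lies between $x$ and $y$.

For the order, put $e=x-\alpha$. Uniformly in the sense of condition 4, we have $u=e+O(e^2)$ and

$$y-\alpha\sim-e|e|^{1-\delta},\qquad\tau\sim-|e|^{1-\delta},\qquad x'-\alpha\sim e|e|^{1-\delta}.$$

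For small $e$, therefore, $x''=y$ and $\alpha$ lies between $x'$ and $x''$. The final projection then does not increase the error. The interpolation remainder gives $z_{j+1}-\alpha=O(\prod_{i\le j}|z_i-\alpha|)$. So $z_4$ has order $4-\delta$, and each later point doubles the order.

Now suppose that $f'>0$ and that Newton's method converges from every real point. We claim that $|f(x')|<|f(x)|$ for $x\ne\alpha$. By symmetry take $x>\alpha$, and put $b=N_f(x)$, so that $y<b\le x'<x$.

The claim is clear if $x'\ge\alpha$. Otherwise Lemma 2 gives $N_f(t)<x$ for $t\in[b,\alpha)$. The positive function $f(t)/(t-x)$ has derivative $f'(t)(N_f(t)-x)/(t-x)^2<0$ there. Hence

$$|f(x')|\le\frac{x-x'}{x-b}|f(b)|\le\frac{|f(y)|}{1+|\tau|}<|f(x)|.$$

The interval $\{t:|f(t)|<|f(x)|\}$ thus contains $x'$. If $|\tau|<1$ it also contains $y$, and if $|\tau|\ge1$ then $x''=x'$. In both cases it contains $R_{n,\delta}(x)$.

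So $|f|$ decreases strictly along an orbit until $\alpha$ is reached, and the orbit is bounded. At any limit point $\xi$, continuity gives $|f(R_{n,\delta}(\xi))|=|f(\xi)|$. Therefore $\xi=\alpha$. □

## 5. Numerical Examples

Table 1 compares the bounds.

**Table 1.** Highest orders with $n$ evaluations, with efficiency indices in parentheses.

| $n$ | One equation, no restriction | One equation, basins kept | Systems, basins kept |
|---|---|---|---|
| 2 | 2 (1.414) | 2 (1.414) | 2 (1.414) |
| 3 | 4 (1.587) | 3 (1.442) | 2 (1.260) |
| 4 | 8 (1.682) | 5 (1.495) | 4 (1.414) |
| 5 | 16 (1.741) | 8 (1.516) | 4 (1.320) |
| 6 | 32 (1.782) | 13 (1.533) | 8 (1.414) |
| Limit of $EI$ | $2$ | $(1+\sqrt5)/2$ | $\sqrt2$ |

The following examples are computed exactly.

**Example 1.** For $f(t)=t^2-1$, the immediate basin of $1$ is $(0,\infty)$. From $x=1/5$ we get $y=13/5$ and $\tau=-6$. The optimal method (3) with the weight $\theta(\tau)=1+\tau+2\tau^2+\frac23\tau^3$ of [1] returns $-923/5$, in the basin of $-1$. With the same three evaluations, $NS_3$ returns $19/35$.

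**Example 2.** For $g(t)=t+t^2$, the secant point is $S(u,v)=uv/(1+u+v)$. Hence $S/(1+S)$ is the product of $u/(1+u)$ and $v/(1+v)$, and

$$NS_n(1/8)=\frac1{9^{F_{n+1}}-1}.\tag{13}$$

## 6. Some Applications

**Application 1: Optimal methods.** We have $2^{n-1}>F_{n+1}$ for $n\ge3$. By Theorem 2, no optimal method with three or more evaluations keeps Newton's basins. This includes the methods of Ostrowski, King, Jarratt, and Kung and Traub, with any safeguard that uses no additional evaluations. Method (3) is regular of order four whenever $\theta$ is smooth with $\theta(0)=\theta'(0)=1$ and $\theta''(0)=4$. By Theorem 4, no such weight makes it globally reliable.

**Application 2: The weighted double Newton step.** The fifth and eighth order methods of [1] have the highest orders allowed by Theorem 2, but they do not keep the basins. For $g=t+t^2$ and small $x>0$ they evaluate both $g$ and $g'$ at $y\sim x^2$, and every later point is $O(x^5)=o(y^2)$. Lemma 3 with $a=b=y$ shows that the move is unsafe. The same holds for every weight $G$ that gives (2) an order above four. The methods $NS_4$ and $NS_5$ reach orders five and eight with the same numbers of evaluations, and they do keep the basins.

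**Application 3: Methods with memory.** Inequality (9) concerns only the data collected, so it also applies when all earlier evaluations are stored. Consider any deterministic procedure that starts at $x$ and stops with an answer. Suppose that, for every polynomial with $x\in B_f(\alpha)$, the answer never lies in the immediate basin of another simple zero.

For $g=t+t^2$ and $x=1/8$, an answer given after $n\ge2$ evaluations then has error at least $128\cdot1024^{-F_{n+1}}$. Since $F_{n+4}\ge4F_{n+1}$, formula (13) shows that $NS_{n+3}$ has a smaller error. On this problem, at every accuracy, no such procedure saves more than three evaluations over one Newton step followed by secant steps.

## 7. Conclusions

Keeping Newton's immediate basins for all real polynomials lowers the highest order with $n$ evaluations from $2^{n-1}$ to $F_{n+1}$. For real systems the highest order is $2^{\lfloor n/2\rfloor}$, which repeated Newton steps already attain. For regular methods with $n\ge3$, matching Newton's global convergence on polynomials with positive derivative costs an arbitrarily small amount of order, but it excludes the optimal order.

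These are worst-case results. We do not bound the degrees of the polynomials constructed, or the measure of the set of starting points that is lost. We also leave open whether Theorem 4 holds without the assumption of Hermite data.
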